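\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\proj}{proj}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A short proof of strong convergence for Tikhonov-like dynamics\\ governed by time-dependent nonexpansive operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
P\'erez-Aros and Vilches proved that a Tikhonov-like flow, driven by time-dependent nonexpansive operators on a closed convex subset of a Hilbert space, converges strongly to the fixed point nearest to the limit of the anchor. We give a short proof of their theorem from first principles. It consists of one inner product inequality and the triangle inequality applied to an Euler step. The proof also needs fewer hypotheses: the anchor may be discontinuous and may converge at any rate, and the regularization parameter need not be monotone.

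\medskip
\noindent\textbf{Keywords} Nonexpansive operator $\cdot$ Tikhonov regularization $\cdot$ Strong convergence
\end{abstract}

\section{Introduction}

Throughout, $D$ is a nonempty closed convex subset of a real Hilbert space $\Hs$, and $T\colon D\to D$ is a nonexpansive operator with $\Fix T\neq\emptyset$. The fixed points of $T$ are the equilibria of the flow $-\dot x=x-Tx$. For $D=\Hs$, Bo\c{t} and Csetnek \cite{BC} showed that the orbits of this flow converge weakly. To obtain strong convergence, P\'erez-Aros and Vilches \cite{PV} introduced the system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
-\dot x(t)&=x(t)-T_tx(t)+\eps(t)\bigl(x(t)-y(t)\bigr)\quad\text{a.e. }t\ge0,\\
x(0)&=x_0\in D.
\end{aligned}
\right.
\end{equation}
Here the nonexpansive operators $T_t\colon D\to D$ approximate $T$, the anchor $y(t)\in D$ tends to a point $\bar y$, and $\eps(t)$ vanishes slowly. Their main result \cite[Theorem~1]{PV} states that $x(t)\to\proj_{\Fix T}(\bar y)$ strongly.

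For a fixed operator, several proofs are available. One classical method shows that $x(t)$ follows the curve of equilibria of the regularized problems. It was used by Halpern \cite{H} and Lions \cite{L} in discrete time, and in \cite{AC,IR,V} in continuous time. A second method, used by Cominetti, Peypouquet and Sorin \cite{CPS} and later in \cite{BN,M}, shows that $\dot x(t)\to0$ and then examines weak cluster points. Bo\c{t} et al.\ \cite{BGMS} deduce further results from \cite{CPS,PV} by rescaling time. The second method does not apply as it stands to \eqref{sys}, because $T_t$ is only measurable in $t$ and is assumed close to $T$ at just one point for each $t$ (see also Example~\ref{ex}). To our knowledge, the proof in \cite{PV} is the only one that covers the full statement.

That proof follows the first method. It uses the regularized equilibrium as a function of both $\eps(t)$ and $y(t)$. It quotes Browder's convergence theorem \cite{B} and the firm nonexpansiveness of the equilibrium with respect to the anchor. It then bounds the derivative of the equilibrium through a resolvent identity and Lebourg's mean value theorem, and estimates a five-term expansion of the derivative of a squared distance. We also follow the first method, but three changes remove these steps.
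\begin{enumerate}
\item The anchor of the comparison curve is frozen at $\bar y$. The moving anchor then contributes only the forcing term $\eps(t)(y(t)-\bar y)$, which is automatically $o(\eps(t))$. No dependence on the anchor has to be studied, and no nonsmooth calculus is needed.
\item The single inequality \eqref{key} gives both the speed and the limit of the curve. Browder's theorem is thus proved along the way, without weak compactness.
\item The distance to the curve is estimated directly by the triangle inequality. The curve is never differentiated, and the conclusion is read off from the monotonicity of one scalar function.
\end{enumerate}

The tools are classical, and our contribution is to reduce the theorem to them. The Cauchy argument in Lemma~\ref{curve} is Halpern's \cite{H}. The Lipschitz bound in that lemma is also known \cite{AC}, \cite[Lemma~2.3]{BGMS}. The Euler step is the infinitesimal form of the usual estimate for Halpern's iteration \cite{H,L}, and Vigeral \cite[Proposition~3.4]{V} has a closely related estimate for flows in Banach spaces.

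Section~\ref{prelim} treats the curve of equilibria, and Section~\ref{tik} proves the theorem. Section~\ref{app}, which the proof does not use, gives two extensions and an example. Section~\ref{concl} concludes.

\section{Notation and preliminaries}\label{prelim}

An operator is \emph{nonexpansive} if it is $1$-Lipschitz. Fix $\bar y\in D$, and let $d$ be the distance from $\bar y$ to $\Fix T$. For $a>0$, the map $v\mapsto(Tv+a\bar y)/(1+a)$ is a strict contraction of $D$ into itself. Hence there is a unique $z_a\in D$ with
\begin{equation}\label{za}
(1+a)z_a=Tz_a+a\bar y .
\end{equation}
This is the point denoted by $\mathcal F(a,\bar y)$ in \cite{PV}. The next lemma contains all that we need to know about it.

\begin{lemma}\label{curve}
The following assertions hold.
\begin{enumerate}[label=(\roman*)]
\item $\|z_a-z_b\|\le d\,|a-b|/\min\{a,b\}$ for all $a,b>0$.
\item As $a\downarrow0$, $z_a$ converges strongly to $\proj_{\Fix T}(\bar y)$, the unique point of $\Fix T$ nearest to $\bar y$.
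\end{enumerate}
\end{lemma}

\begin{proof}
After a translation, $\bar y=0$. Let $z_0$ be any fixed point of $T$, so that \eqref{za} also holds for $a=0$. Take $0\le b<a$ and put $v=z_b-z_a$. By \eqref{za}, $Tz_b-Tz_a=(1+b)v-(a-b)z_a$. Since $\langle Tz_b-Tz_a,v\rangle\le\|v\|^2$, we get
\begin{equation}\label{key}
b\|v\|^2\le(a-b)\langle z_a,v\rangle .
\end{equation}
In particular $\langle z_a,v\rangle\ge0$, and so
\begin{equation}\label{pyth}
\|z_b\|^2-\|z_a\|^2=\|v\|^2+2\langle z_a,v\rangle\ge\|z_b-z_a\|^2 .
\end{equation}
As $z_0$ is arbitrary, the case $b=0$ gives $\|z_a\|\le d$. Then (i) follows from \eqref{key} and the Cauchy--Schwarz inequality.

By \eqref{pyth}, the bounded quantity $\|z_a\|^2$ is monotone in $a$, so it converges as $a\downarrow0$. By \eqref{pyth} again, $z_a$ is Cauchy. Its limit $p\in D$ satisfies $Tp=p$ by \eqref{za}. Finally, \eqref{pyth} with $b=0$ and $a\downarrow0$ gives $\|z_0\|^2\ge\|p\|^2+\|z_0-p\|^2$ for every $z_0\in\Fix T$, which proves (ii).
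\end{proof}

\section{Tikhonov-like regularization}\label{tik}

A \emph{solution} of \eqref{sys} is a function $x\colon\R_+\to D$ that is a primitive of a locally Bochner integrable function and satisfies \eqref{sys}. For completeness, we first check that there is exactly one; this is a separate result in \cite{PV}. The proof is Picard's, combined with the standard averaging argument for invariance (see, e.g., \cite{M}).

\begin{proposition}\label{wp}
Let each $T_t\colon D\to D$ be nonexpansive and let $\eps\colon\R_+\to\R_+$ be continuous. Suppose that $y\colon\R_+\to D$ and the maps $t\mapsto T_tv$, $v\in D$, are locally integrable. Then \eqref{sys} has a unique solution.
\end{proposition}

\begin{proof}
Fix $\tau>0$ and put $m(t)=\exp\int_0^t(1+\eps)$. For $x\in C([0,\tau];D)$, the map $s\mapsto T_sx(s)$ is integrable, as one sees by approximating $x$ uniformly by $D$-valued step functions. On $[0,\tau]$, system \eqref{sys} is equivalent to
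\[
x(t)=\frac1{m(t)}\Bigl(x_0+\int_0^t m(s)\bigl(T_sx(s)+\eps(s)y(s)\bigr)\,ds\Bigr).
\]
Since $1+\int_0^tm(1+\eps)=m(t)$, the right-hand side is an average of points of $D$, so it lies in $D$. It therefore defines a self-map of the complete metric space $C([0,\tau];D)$. This map is a strict contraction, because $\int_0^t m(s)/m(t)\,ds\le\int_0^te^{s-t}ds\le1-e^{-\tau}$. As $\tau$ is arbitrary, the result follows.
\end{proof}

From now on we write
\[
z(t):=z_{\eps(t)},\qquad w(t):=\|T_tz(t)-Tz(t)\| .
\]

\begin{assumption}\label{ass}
The data of \eqref{sys} satisfy the following conditions.
\begin{enumerate}[label=(\alph*)]
\item $\eps\colon\R_+\to(0,\infty)$ is locally absolutely continuous, $\eps(t)\to0$, and $\int_0^\infty\eps=\infty$.
\item $y\colon\R_+\to D$ is locally integrable and $y(t)\to\bar y$.
\item Each $T_t\colon D\to D$ is nonexpansive, and $t\mapsto T_tv$ is locally integrable for every $v\in D$.
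\item $w(t)/\eps(t)+d\,|\dot\eps(t)|/\eps(t)^2\to0$ as $t\to\infty$ outside a null set.
\end{enumerate}
\end{assumption}

\begin{remark}\label{compare}
Assumption~1 of \cite{PV} requires (a)--(c). It requires in addition that $\eps$ be nonincreasing, that $y$ be locally absolutely continuous with $\dot y\to0$, and that $\psi/\eps\to0$, where
\[
\psi=2\|y-\bar y\|+w+\|\dot y\|-\frac{\dot\eps}{\eps}\bigl(2\|y-\bar y\|+d\bigr).
\]
Since $\dot\eps\le0$ there, we have $\psi\ge w+d|\dot\eps|/\eps$, and (d) follows. Thus the next theorem contains \cite[Theorem~1]{PV}.
\end{remark}

\begin{theorem}\label{main}
Let $T\colon D\to D$ be nonexpansive with $\Fix T\ne\emptyset$. Under Assumption~\ref{ass}, the solution $x(t)$ of \eqref{sys} converges strongly to $\proj_{\Fix T}(\bar y)$ as $t\to\infty$.
\end{theorem}

The idea is that, in a short time $h$, the flow shrinks the distance to $z(t)$ by the factor $1-h\eps(t)$, while all errors together are small compared with $h\eps(t)$.

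\begin{proof}
By Lemma~\ref{curve}(ii), it suffices to show that $u(t):=\|x(t)-z(t)\|$ tends to $0$. By Lemma~\ref{curve}(i) and (a), $u$ is locally absolutely continuous. Fix a time $t$ at which $x$, $\eps$ and $u$ are differentiable and \eqref{sys} holds. Functions written without an argument are evaluated at $t$. By \eqref{sys} and \eqref{za},
\[
x(t+h)-z=(1-h-h\eps)(x-z)+h(T_tx-Tz)+h\eps(y-\bar y)+o(h).
\]
For small $h>0$ the first coefficient is positive, and $\|T_tx-Tz\|\le u+w$. The triangle inequality therefore gives
\begin{equation}\label{step}
u(t+h)\le(1-h\eps)u+hw+h\eps\|y-\bar y\|+\|z(t+h)-z\|+o(h).
\end{equation}
By Lemma~\ref{curve}(i), $\|z(t+h)-z\|\le hd|\dot\eps|/\eps+o(h)$. Subtracting $u$, dividing by $h$ and letting $h\downarrow0$, we obtain
\[
\dot u\le\eps\Bigl(\frac w\eps+\|y-\bar y\|+d\,\frac{|\dot\eps|}{\eps^2}-u\Bigr)\qquad\text{a.e.}
\]
Let $\delta>0$. By (b) and (d), $\dot u\le\eps(\delta-u)$ for almost all large $t$. This says that $(u(t)-\delta)\exp\int_0^t\eps$ is eventually nonincreasing, hence bounded above. Since $\int_0^\infty\eps=\infty$, it follows that $\limsup_{t\to\infty}u(t)\le\delta$. As $\delta$ is arbitrary, $u(t)\to0$.
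\end{proof}

\section{Applications}\label{app}

We now apply the same argument in two further situations. The first relies on the fact that the inner product was used only in Lemma~\ref{curve}.

\begin{proposition}\label{banach}
Replace $\Hs$ by any real Banach space. If $\Fix T\neq\emptyset$ and Assumption~\ref{ass} holds, then the solution of \eqref{sys} satisfies $\|x(t)-z(t)\|\to0$.
\end{proposition}

\begin{proof}
In the notation of the proof of Lemma~\ref{curve}, $(1+a)v=Tz_b-Tz_a+(a-b)z_b$. Hence $a\|v\|\le(a-b)\|z_b\|$. The case $b=0$ gives $\|z_a\|\le2d$ for all $a>0$, so Lemma~\ref{curve}(i) holds with $2d$ in place of $d$. With this change, the proof of Proposition~\ref{wp} and the proof that $u(t)\to0$ apply as written.
\end{proof}

We return to Hilbert spaces. When $d>0$, condition (d) excludes the usual choice $\eps(t)=c/(1+t)$. A second use of \eqref{key} covers it for every $c>0$. The device is to bound squared increments of the curve by increments of its squared norm. It also appears, for a discrete inertial method, in \cite[Lemma~2.2]{S}.

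\begin{proposition}\label{critical}
Theorem~\ref{main} remains true if (d) is replaced by the conditions $w/\eps\to0$ and $0\le-\dot\eps\le C\eps^2$ a.e., for some constant $C$.
\end{proposition}

\begin{proof}
Assume $\bar y=0$, and put
\[
q(t)=d^2-\|z(t)\|^2,\qquad \sigma(t)=\limsup_{h\downarrow0}\frac{\|z(t+h)-z(t)\|}{h}.
\]
By Lemma~\ref{curve}, $q$ is nonnegative, locally absolutely continuous, and tends to $0$. By \eqref{key} and \eqref{pyth}, $2b\|z_b-z_a\|^2\le(a-b)(\|z_b\|^2-\|z_a\|^2)$ for $0<b\le a$. Taking $a=\eps(t)$ and $b=\eps(t+h)$ yields $2\eps\sigma^2\le\dot\eps\,\dot q\le-C\eps^2\dot q$ a.e. Hence, for $\delta>0$ and $K=C/(8\delta)$,
\[
\sigma\le\delta\eps+\frac{\sigma^2}{4\delta\eps}\le\delta\eps-K\dot q\qquad\text{a.e.}
\]
By \eqref{step}, the function $V=u+Kq$ satisfies, for almost all large $t$,
\[
\dot V\le\eps\Bigl(\frac w\eps+\|y\|+Kq+\delta-V\Bigr)\le\eps(2\delta-V).
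\]
As before, $\limsup u\le\limsup V\le2\delta$, and Lemma~\ref{curve}(ii) completes the proof.
\end{proof}

For a fixed operator, a nonincreasing $\eps$ satisfying (a) needs no bound on $\dot\eps/\eps^2$ \cite{CPS}. The next example shows that this fails for \eqref{sys}, even with a constant anchor and $w\equiv0$. Every proof of Theorem~\ref{main} must therefore use the slow variation of $\eps$.

\begin{example}\label{ex}
Let $D=\Hs=L^2(1,\infty)$ and $(Tv)(s)=(1-e^{-s})v(s)$, so that $\Fix T=\{0\}$. Take the constant anchor $\bar y(s)=1/s$. We work on $[t_0,\infty)$ with $t_0$ large, which amounts to a shift of time. Put $\eps(t)=1/(t\log t)$, so that $-\dot\eps/\eps^2=1+\log t$. With $\ell=-\log\eps$ and $k(r)=e^{-r}/(1+e^{-r})^2$, equation \eqref{za} gives
\[
z(t)(s)=\frac1{s\,(1+e^{\ell(t)-s})},\qquad \dot z(t)(s)=-\dot\ell(t)\,\frac{k(s-\ell(t))}{s}.
\]
Choose a smooth $\phi\ge0$ supported in $[0,1]$ with $\int\phi^2=1$. Set $\rho=\frac12\int\phi k>0$ and $g(t)=\rho\,\phi(\cdot-\ell(t))$. Since $\dot\ell\sim1/t$ and $\dot\ell/\ell\sim\eps$,
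\[
\|g\|=\rho,\qquad\langle g,\dot g\rangle=0,\qquad\langle g,\dot z\rangle=-2\rho^2\eps+o(\eps),\qquad\|\dot g+\dot z\|^2=O(t^{-2})=o(\eps).
\]
Thus $f=(1+\eps)g+\dot g+\dot z$ satisfies $\|f\|^2=\rho^2(1-2\eps+o(\eps))\le\rho^2$ if $t_0$ is large enough. The operators
\[
T_tv=Tz(t)+\rho^{-2}\langle v-z(t),g(t)\rangle\,f(t)
\]
are then nonexpansive and continuous in $t$, and $w\equiv0$. The function $x=z+g$ solves the differential equation in \eqref{sys}, because $T_tx-(1+\eps)x+\eps\bar y=f-(1+\eps)g=\dot x$. But $z(t)\to0$, so $\|x(t)\|\to\rho>0$.
\end{example}

\section{Conclusions and final remarks}\label{concl}

The theorem of P\'erez-Aros and Vilches follows from the two elementary estimates \eqref{key} and \eqref{step}. Beyond basic calculus, the only result used is the contraction principle, which provides the objects that appear in the statement. Since Theorem~\ref{main} has weaker hypotheses than \cite[Theorem~1]{PV}, it can replace that result in the applications to forward-backward and projected gradient dynamics given there. For nonincreasing $\eps$, the condition $\dot\eps/\eps^2\to0$ can be relaxed to boundedness, but not to logarithmic growth.

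\end{document}
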